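# Message Size Limits for Hessian Bounds in Chain Conditional Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how large the messages of a deterministic forward–backward pass must be in order to bound the absolute row sums of the Hessian of a chain conditional random field (CRF). Gradient boosting for CRFs uses such a pass, with one number per message. For $n\ge3$ nodes, $K\ge3$ labels and continuous message updates, we find an exact threshold at $K(K-1)/2$ numbers. With fewer, every upper bound on the row sums is too large by a factor of at least $n/(6K^2)$ on some row of some chain. With exactly that many, a factor of $K\sqrt{1+\ln n}$ is attainable on every row.

The second order surrogate used in boosting only requires a diagonal matrix that dominates the Hessian. We construct one with the same message size, in $O(nK^3)$ time, whose entries are at most **twice** the exact row sums on every chain. The proof rests on a variance inequality for inhomogeneous Markov chains that has the sharp constant 2 and needs no mixing assumption. The inequality also determines the smallest normalized trace of a block-diagonal bound, within a factor of 2, on every chain.

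## 1 Introduction

Second order boosting of a CRF needs a separable substitute for a dense Hessian. Chen, Singh and Guestrin [3] obtain one by multiplying each diagonal entry by a factor $\gamma$ large enough to cover the absolute sum of its row. Direct evaluation of these sums takes time quadratic in the number of nodes. They therefore estimate $\gamma$ by passing one scalar, built from local mixing rates, in each direction. On their handwriting data, the average estimate stays within a factor of 2.3 of the brute force value.

It is natural to ask whether some recursion can guarantee such accuracy. The mixing rate recursion cannot: on a chain with four labels, it can lose a factor of $n/6$ at every coordinate (Section 6). One might hope to repair it with a better local coefficient, or with one number per label. We prove that for $K\ge4$, no deterministic and continuous repair of either kind can cover the row sums without a worst-case loss linear in $n$. The linear loss disappears exactly when messages reach $K(K-1)/2$ numbers.

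We then show that a constant guarantee is available if we dominate the Hessian directly, without covering each row sum. The main step is the inequality

$$\operatorname{Var}\Big(\sum_t f_t(y_t)\Big)\le 2\sum_{s,t}\operatorname{Var}\big(\mathbb E[f_t(y_t)\mid y_s]\big),\tag{1}$$

which we prove for every finite-state Markov chain. Its right side is separable in the functions $f_t$, and a linear recursion computes it exactly. The resulting $\gamma$ never exceeds twice the brute force value, for any length, label set or potentials. For bounds of this more general kind we also prove a weaker lower bound on message size.

All results concern the Hessian at the current model, as in Lemma 2.1 of [3]. The upper bounds are for chains. The lower bounds already hold on chains, so they also constrain methods for trees.

## 2 Overview of Results

**Model Formalization** Fix the input and omit it from the notation. A chain CRF is then a strictly positive Markov chain $y_1,\dots,y_n$ on $K\ge2$ labels, and every such chain arises from some potentials. Let $\pi_t$ be the joint law of $(y_t,y_{t+1})$, and write

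$$M_t(k,l)=P(y_{t+1}=l\mid y_t=k),\qquad N_t(l,k)=P(y_t=k\mid y_{t+1}=l).$$

For $i=(t,k)$, let $\mu_i=\mathbf 1(y_t=k)$ and $p_i=\mathbb E\mu_i$. The Hessian of the negative log-likelihood in the node potentials is $H_{ij}=\operatorname{Cov}(\mu_i,\mu_j)$. Edge potentials are treated in Section 4.

We write $J=\mathbf 1\mathbf 1^T/K$ and $V=\{z\in\mathbb R^K:\mathbf 1^Tz=0\}$. Unmarked norms are Euclidean or spectral, and $\preceq$ is the positive semidefinite order.

**Two Requirements on $\gamma$** The brute force value is

$$\gamma_i^*=\frac{\sum_j|H_{ij}|}{H_{ii}}=\frac1{1-p_i}\sum_{s=1}^n\big\|P(y_s=\cdot\mid\mu_i=1)-P(y_s=\cdot)\big\|_1.\tag{2}$$

Each node contributes at most 2 to this quantity, and node $t$ contributes exactly 2. Hence $2\le\gamma_i^*\le2n$.

We call $\gamma$ a *row-sum bound* if $\gamma_i\ge\gamma_i^*$ for all $i$. This is condition (6) of [3]. We call $\gamma$ *valid* if $H\preceq\operatorname{diag}(\gamma_iH_{ii})$. Every row-sum bound is valid by diagonal dominance, and validity is all that the second order surrogate requires.

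**Forward–Backward Estimators** An *estimator* starts from constants $a_1,b_n$ and computes messages

$$a_{t+1}=F_t(a_t,\pi_t),\qquad b_t=G_t(b_{t+1},\pi_t).$$

Its outputs $\gamma_{(t,\cdot)}$ at node $t$ are any function of $(a_{t-1},\pi_{t-1},\pi_t,b_{t+1})$, with out-of-range arguments omitted. All maps are deterministic. They may depend on $n$, $K$ and $t$, and their running time is unrestricted.

The estimator has *width $m$* if messages lie in $\mathbb R^m$ and $F_t,G_t$ are continuous. It *uses $L$ bits* if each message takes at most $2^L$ values. In that case no continuity is assumed.

The estimator of [3] has width one. It outputs $2(1+\beta_t^++\beta_t^-)$, where

$$\beta_t^+=\alpha_{t,t+1}(1+\beta_{t+1}^+),\qquad \alpha_{t,t+1}=1-\sum_l\min_kM_t(k,l),\qquad\beta_n^+=0,\tag{3}$$

and $\beta^-$ is the same quantity for the reversed chain.

**Our Approach** A message must describe which signed perturbations of a label distribution survive along the chain, without knowing which perturbation will be queried. A quadratic form on $V$ can do this, and it has $\binom K2$ parameters. A topological argument shows that fewer parameters do not suffice for row-sum bounds. Table 1 summarizes the outcome.

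*Table 1: Worst-case value of $\max_i\gamma_i/\gamma_i^*$ on chains, for $K,n\ge3$.*

| Estimator | Requirement | Width | Worst-case ratio |
|---|---|---|---|
| Length bound $\gamma=2n$ [3] | row-sum | $0$ | $n$ |
| Any (Theorem 3.1) | row-sum | $<\binom K2$ | $\ge n/(6K^2)$ |
| Theorem 3.3 | row-sum | $\binom K2$ | $\le K\sqrt{1+\ln n}$ |
| Algorithm 1 (Theorem 4.2) | valid | $\binom K2$ | $\le2$ |

## 3 Threshold Derivation using Antipodal Chains

In this section, we locate the threshold for row-sum bounds. We begin with a family of chains in which the first edge chooses a perturbation and the second edge decides whether it survives.

Let $\mathcal A$ be the set of symmetric $K\times K$ matrices with $A\mathbf 1=0$ and $0\preceq A\preceq I$. Put $\theta=1-1/n$. For $A\in\mathcal A$ and a unit vector $v\in V$, let $P_{v,A}$ have a uniform first label and transitions

$$M_1=J+\tfrac1K(e_1-e_2)v^T,\qquad M_2=J+\tfrac1KA,\qquad M_t=J+\theta(I-J)\quad(t\ge3).$$

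We have $|v_l|<1$ because $v$ sums to zero. The off-diagonal entries of $A$ have magnitude at most $\|A-I/2\|\le1/2$. So all these matrices are strictly positive and doubly stochastic, and $\pi_t=M_t/K$. In particular, the message $b_2$ depends only on $A$. We denote it by $b(A)$.

**Lemma 3.1.** *Let $K,n\ge3$, and consider an estimator that returns a row-sum bound on every chain. Suppose $b(A)=b(A')$ for some $A,A'\in\mathcal A$, and a unit vector $v\in V$ satisfies $A'v=0$ and $\|Av\|\ge\varepsilon$. Then on $P_{v,A'}$, at $i=(1,1)$,*

$$\gamma_i/\gamma_i^*\ge\varepsilon n/(6K^2).$$

*Proof.* On $P_{v,A}$, the vector $P(y_s=\cdot\mid y_1=1)-P(y_s=\cdot)$ equals $v/K$ for $s=2$, and $\theta^{s-3}Av/K^2$ for $s\ge3$. By Eq. (2),

$$\gamma_i^*=2+\frac{\|v\|_1}{K-1}+\frac{\|Av\|_1}{K(K-1)}\sum_{r=0}^{n-3}\theta^r.$$

Since $\theta^r\ge1-r/n$, the last sum is at least $(n-2)/2$. As $\varepsilon\le1$, this gives $\gamma_i^*\ge\varepsilon n/(2K^2)$ on $P_{v,A}$.

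On $P_{v,A'}$ the last term vanishes, so $\gamma_i^*\le2+\sqrt K/(K-1)\le3$. The two chains have the same $\pi_1$ and $b_2$, and hence the same output at node 1. That output must be at least $\varepsilon n/(2K^2)$. □

**Theorem 3.1.** *Let $K,n\ge3$ and $m<\binom K2$. If an estimator of width $m$ returns a row-sum bound on every chain, then $\gamma_i/\gamma_i^*\ge n/(6K^2)$ for some chain and some $i$.*

*Proof.* The Borsuk–Ulam theorem [11] states that a continuous map from the unit sphere of a real normed space of dimension $D$ into $\mathbb R^m$, with $m<D$, takes equal values at some pair of antipodal points.

Consider the symmetric matrices $S$ with $S\mathbf 1=0$, under the spectral norm. This space has dimension $\binom K2$. The positive part $S_+=(S+(S^2)^{1/2})/2$ is continuous in $S$, and it belongs to $\mathcal A$ when $\|S\|=1$. Hence some $S$ of norm one satisfies $b(S_+)=b((-S)_+)$.

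After changing the sign of $S$ if necessary, there is a unit vector $v\in V$ with $Sv=v$. Then $S_+v=v$ and $(-S)_+v=0$. Apply Lemma 3.1 with $\varepsilon=1$. □

Finite precision can replace continuity. The following statement is proved in the supplementary material.

**Theorem 3.2.** *Let $K,n\ge3$ and $q=\lfloor(K-1)^2/4\rfloor$. If an estimator uses $L$ bits and returns a row-sum bound on every chain, then $\gamma_i/\gamma_i^*\ge2^{-L/q}\,n/(16K^2)$ for some chain and some $i$.*

We next show that the width in Theorem 3.1 cannot be raised by one. Let $T_t$ be the restriction of $M_t^T$ to $V$, and let $T_t^*$ be its Euclidean adjoint on $V$. Define symmetric operators on $V$ by

$$B_n=I,\qquad B_t=I+\big(T_t^*B_{t+1}^2T_t\big)^{1/2}.\tag{4}$$

When $K=2$, we have $|T_t|=\alpha_{t,t+1}$ and $B_t=1+\beta_t^+$. So Eq. (4) is a matrix version of Eq. (3).

**Lemma 3.2.** *Let $z_t\in V$ and $z_{s+1}=T_sz_s$ for $s\ge t$. Then*

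$$\|B_tz_t\|\le\sum_{s=t}^n\|z_s\|_1\le K\sqrt{1+\ln n}\;\|B_tz_t\|.$$

The supplementary material contains the proof.

**Theorem 3.3.** *There is an estimator of width $\binom K2$ with $\gamma_i^*\le\gamma_i\le K\sqrt{1+\ln n}\;\gamma_i^*$ for every chain and every $i$.*

*Proof.* Let $B_t^+$ be given by Eq. (4), and let $B_t^-$ be its counterpart for the reversed chain. Each has $\binom K2$ parameters, and the updates are continuous. For $i=(t,k)$, put $z_t=e_k-P(y_t=\cdot)$ and output

$$\gamma_i=2+\frac{K\sqrt{1+\ln n}}{1-p_i}\Big(\|(B_t^+-I)z_t\|+\|(B_t^--I)z_t\|\Big).$$

For $s>t$, the vector in Eq. (2) is $z_s$. Moreover, $\|(B_t^+-I)z_t\|=\|B^+_{t+1}z_{t+1}\|$ for $t<n$, and the left side is zero for $t=n$. Lemma 3.2 at node $t+1$ therefore compares the terms with $s>t$. Reversing the chain handles $s<t$. □

## 4 A Factor-Two Bound for Chain CRFs

In this section, we ask only for validity and remove all dependence on $n$ and $K$ from the ratio.

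For positive definite operators $A,R$ on a Euclidean space, the equation $WAW=R$ has the unique positive definite solution

$$W=A^{-1/2}\big(A^{1/2}RA^{1/2}\big)^{1/2}A^{-1/2}.$$

This is the geometric mean of $A^{-1}$ and $R$, and it is smooth in both arguments [1]. We also use monotonicity of the square root: $0\preceq X\preceq Y$ implies $X^{1/2}\preceq Y^{1/2}$.

**Lemma 4.1.** *Let $A_0,R_0$ be positive definite. For $0\le\tau\le1$, let $W(\tau)\succ0$ solve $W(A_0+\tau I)W=R_0+(1-\tau)I$. Then for all vectors $f,g$,*

$$\langle g+f,(I+W(1))(g+f)\rangle-\langle g,(I+W(0))g\rangle\le2\langle f,(A_0+R_0+I)f\rangle.$$

*Proof.* Write $A=A_0+\tau I$. Differentiating the equation for $W$ gives

$$W'AW+WAW'=-I-W^2.$$

Thus $Z=-W'-A^{-1}$ satisfies $ZAW+WAZ=(I-W)^2$. The operator $AW$ is similar to $A^{1/2}WA^{1/2}$, so its eigenvalues are positive. Integrating the derivative of $e^{-uWA}Ze^{-uAW}$ in $u$ gives

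$$Z=\int_0^\infty e^{-uWA}(I-W)^2e^{-uAW}\,du\succeq0.$$

Hence $W'\preceq-A^{-1}$. With $h=g+\tau f$,

$$\begin{aligned}
\frac d{d\tau}\langle h,(I+W)h\rangle
&\le2\langle(I+W)f,h\rangle-\langle h,A^{-1}h\rangle\\
&\le\langle(I+W)f,A(I+W)f\rangle\\
&\le2\langle f,Af\rangle+2\langle f,WAWf\rangle\\
&=2\langle f,(A_0+R_0+I)f\rangle.
\end{aligned}$$

The second line maximizes over $h$, and the third uses the parallelogram law. Now integrate over $[0,1]$. □

**Theorem 4.1.** *Variance bound for Markov chains. Eq. (1) holds for every finite-state Markov chain $y_1,\dots,y_n$ and all real functions $f_1,\dots,f_n$, where $s$ and $t$ both range over $1,\dots,n$. The constant 2 cannot be lowered.*

*Proof.* Let $E_t$ be the space of mean-zero random variables that are functions of $y_t$, with inner product $\mathbb E[fg]$. We may assume $f_t\in E_t$. Define $U_t:E_{t+1}\to E_t$ by $U_tf=\mathbb E[f\mid y_t]$. Its adjoint is $U_t^*f=\mathbb E[f\mid y_{t+1}]$.

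For $\epsilon>0$, set $A_n=\epsilon I$, $R_1=\epsilon I$, and

$$A_t=U_t(A_{t+1}+I)U_t^*+\epsilon I,\qquad R_{t+1}=U_t^*(R_t+I)U_t+\epsilon I.$$

By the Markov property,

$$\lim_{\epsilon\to0}\langle f_t,(A_t+R_t+I)f_t\rangle=\sum_s\operatorname{Var}(\mathbb E[f_t\mid y_s]).\tag{5}$$

Let $W_t(\tau)$ be the operator of Lemma 4.1 for the pair $A_t,R_t$. We compare these operators across an edge. The operator $X=U_t^*W_t(0)U_t\succeq0$ satisfies

$$X(A_{t+1}+I)X\preceq U_t^*W_t(0)A_tW_t(0)U_t=U_t^*(R_t+I)U_t\preceq R_{t+1}.$$

Multiply on both sides by $(A_{t+1}+I)^{1/2}$ and take square roots. The formula for the geometric mean then gives

$$U_t^*W_t(0)U_t\preceq W_{t+1}(1).\tag{6}$$

Now put $g_t=\mathbb E[\sum_{s>t}f_s\mid y_t]$ and $h_t=g_t+f_t$. Then $g_n=0$, $g_t=U_th_{t+1}$, and

$$\operatorname{Var}\Big(\sum_tf_t\Big)=\sum_t\big(\|f_t\|^2+2\langle f_t,g_t\rangle\big)=\sum_t\big(\|h_t\|^2-\|g_t\|^2\big).$$

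Summing Lemma 4.1 over the nodes yields

$$\operatorname{Var}\Big(\sum_tf_t\Big)+\sum_t\Big(\langle h_t,W_t(1)h_t\rangle-\langle g_t,W_t(0)g_t\rangle\Big)\le2\sum_t\langle f_t,(A_t+R_t+I)f_t\rangle.$$

By Eq. (6), $\langle g_t,W_t(0)g_t\rangle\le\langle h_{t+1},W_{t+1}(1)h_{t+1}\rangle$ for $t<n$. The sum on the left is therefore at least $\langle h_1,W_1(1)h_1\rangle\ge0$. Drop it, let $\epsilon\to0$, and use Eq. (5).

The binary chain in Section 6 shows that the constant is sharp. □

To turn the theorem into an algorithm, define the $K\times K$ matrices

$$C_{t,s}(k,l)=\operatorname{Cov}\big(P(y_t=k\mid y_s),\,P(y_t=l\mid y_s)\big),\qquad C_t=\sum_sC_{t,s}.$$

Theorem 4.1 says that

$$H\preceq2\operatorname{blockdiag}(C_1,\dots,C_n).\tag{7}$$

The matrix $C_{t,t}$ is the diagonal block of $H$ at node $t$, so it is determined by the marginal of $y_t$.

---

**Algorithm 1** Estimation of $\gamma$ by conditional variances

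1. Set $C_n^+\leftarrow C_{n,n}$. For $t=n-1,\dots,1$, set $C_t^+\leftarrow C_{t,t}+N_t^TC_{t+1}^+N_t$.
2. Set $C_1^-\leftarrow C_{1,1}$. For $t=1,\dots,n-1$, set $C_{t+1}^-\leftarrow C_{t+1,t+1}+M_t^TC_t^-M_t$.
3. For each $t$, set $C_t\leftarrow C_t^++C_t^--C_{t,t}$.
4. For each $i=(t,k)$, output $\hat\gamma_i\leftarrow2\sum_l|C_t(k,l)|/H_{ii}$.

---

**Theorem 4.2.** *Algorithm 1 has width $\binom K2$. On every chain, its output is valid and satisfies $\hat\gamma_i\le2\gamma_i^*$ for all $i$.*

*Proof.* The Markov property gives $C_t^+=\sum_{s\ge t}C_{t,s}$ and $C_t^-=\sum_{s\le t}C_{t,s}$. These matrices are symmetric with zero row sums, so each has $\binom K2$ parameters. Validity follows from Eq. (7) and diagonal dominance within each block.

For the comparison, let $i=(t,k)$. Then

$$C_{t,s}(k,l)=\operatorname{Cov}\big(\mu_i,P(y_t=l\mid y_s)\big)=\sum_{k'}H_{i,(s,k')}\,P(y_t=l\mid y_s=k').$$

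The conditional probabilities sum to one over $l$, so

$$\sum_l|C_{t,s}(k,l)|\le\sum_{k'}|H_{i,(s,k')}|.\tag{8}$$

Summing over $s$ proves the claim. □

**Edge Potentials** The pairs $(y_t,y_{t+1})$ also form a Markov chain. The same construction therefore gives a valid bound for the edge Hessian that is at most twice its exact row sums. It needs only $K\times K$ messages, as shown in the supplementary material.

**Time Complexity** Algorithm 1 performs a constant number of $K\times K$ matrix products per edge, for a total of $O(nK^3)$. The mixing rate recursion costs $O(nK^2)$, and direct evaluation of Eq. (2) costs $O(n^2K^3)$. The geometric means occur only in the proof.

**Optimality on Every Chain** Eq. (7) leaves little room for improvement, even with unlimited computation. Measure a bound $D$ by its normalized trace $\operatorname{size}(D)=\sum_iD_{ii}/p_i$. For a diagonal bound, this equals $\sum_i(1-p_i)\gamma_i$. Let

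$$\mathcal I=\sum_{i,j}\frac{H_{ij}^2}{p_ip_j},$$

which is the $\chi^2$ mutual information of $y_s$ and $y_t$, summed over all $s,t$.

**Theorem 4.3.** *On every chain, each block-diagonal $D\succeq H$ with one block per node has $\operatorname{size}(D)\ge\mathcal I$. The block-diagonal bound in Eq. (7) has size $2\mathcal I$.*

*Proof.* Let $\Delta=\operatorname{diag}(p_i)$ and $X=\Delta^{-1}H\Delta^{-1}\succeq0$. The diagonal block of $X$ at node $t$ is $\Delta_t^{-1}-\mathbf 1\mathbf 1^T\preceq\Delta_t^{-1}$. Since the blocks of $D$ are positive semidefinite,

$$\operatorname{size}(D)\ge\operatorname{tr}(DX)\ge\operatorname{tr}(HX)=\mathcal I.$$

The second claim follows from $C_t(k,k)=\sum_jH_{(t,k),j}^2/p_j$. □

**Small Messages Still Fail** Theorem 3.1 concerns row-sum bounds and a single coordinate. The next result needs only validity, and the loss appears in the average of $\gamma$. Its proof is in the supplementary material.

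**Theorem 4.4.** *Let $K$ be even, let $n\ge3$ be odd, and suppose $3n\,4^L\le e^{K/16}$. If an estimator uses $L$ bits and is valid on every chain, then on some chain with uniform marginals,*

$$\max_i\gamma_i^*\le11\qquad\text{and}\qquad\frac1{nK}\sum_i\gamma_i\ge\frac n{200}.$$

## 5 Related Work

The row-sum condition, its total variation form and the scalar recursion are due to Chen et al. [3]. The closest variance bound we know is that of Peligrad [13, Proposition 13]. If consecutive states have maximal correlation at most $\rho<1$, she proves

$$\operatorname{Var}\Big(\sum_tf_t\Big)\le\frac{1+\rho}{1-\rho}\sum_t\operatorname{Var}(f_t).$$

Our expansion of the variance through $g_t$ also appears in her proof. Theorem 4.1 implies her bound with the constant $2(1+\rho^2)/(1-\rho^2)$, which is within a factor of 2 of hers and asymptotic to it as $\rho\to1$. Unlike a bound built from one-step coefficients, Eq. (1) also detects dependence that disappears only after several steps. Bounds on influence matrices that bypass absolute row sums have been obtained for particular spin systems in [4].

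The operators $A_t,R_t$ are Gramians of a time-varying linear system. The geometric mean used here corresponds to the balancing of Gramians introduced by Moore [12]. Boyd and Doyle [2] compare absolute-sum and spectral gains of time-invariant systems, with a factor that grows with the state dimension. The constant in Eq. (1) has no such dependence.

The use of antipodal points against continuous encodings comes from nonlinear approximation [5]. Summarizing a norm for later queries is the subspace sketch problem [10]. For row streams, Woodruff and Yasuda [14] give deterministic quadratic summaries of $\ell_p$ norms, $p>2$, with distortion polynomial in the dimension $d$ and in $\log n$. They also prove an $\Omega(d^2)$ bit lower bound, of which Theorem 3.2 is a quantitative analogue for chains. Theorem 4.4 uses the classical crossing sequence method [7].

Determinism matters in our model. If $c$ has independent standard Cauchy entries, then $(Hc)_i$ is Cauchy with scale $\sum_j|H_{ij}|$. Indyk's median estimator [8] therefore approximates all row sums within a constant factor, with high probability, from $O(\log(nK))$ Hessian–vector products. Each product can be computed by dynamic programming [9]. Algorithm 1 has no failure probability.

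## 6 Examples

In this section, we evaluate the bounds exactly on three models.

**Shift Register** Take $K=4$, regard a label as a pair of bits, and start from the uniform law. With probability $\theta=1-1/n$, the label $(b_1,b_2)$ moves to $(b_2,\xi)$ for a fresh fair bit $\xi$. Otherwise it moves to a uniform label.

Labels at distance at least two are independent. So $\gamma_i^*\le6$, and Algorithm 1 returns at most 12. Every mixing coefficient equals $\theta$, however, and Eq. (3) returns

$$2\sum_s\theta^{|s-t|}\ge2\sum_s\big(1-|s-t|/n\big)\ge n$$

at every coordinate.

**Binary Chain** Let $y_t\in\{\pm1\}$ be the stationary symmetric chain with one-step correlation $\rho\in(0,1)$, and let $f_t(y_t)=y_t$. The left side of Eq. (1) is $\sum_{s,t}\rho^{|s-t|}$. The double sum on the right is $\sum_{s,t}\rho^{2|s-t|}=\mathcal I$. As $n\to\infty$, their ratio tends to $(1+\rho)^2/(1+\rho^2)$, which tends to 2 as $\rho\to1$. This proves sharpness in Theorem 4.1.

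For any block-diagonal $D\succeq H$, testing with $(1,-1)$ at each node gives $\operatorname{size}(D)=2\operatorname{tr}D\ge\operatorname{Var}(\sum_ty_t)$. So the value $2\mathcal I$ in Theorem 4.3 cannot be replaced by any smaller constant multiple of $\mathcal I$.

**Star** Eq. (1) does not extend to general trees. Attach $n$ symmetric binary leaves to a uniform binary center, each with correlation $\rho=n^{-1/4}$ to it. Let $f_t=y_t$ on the leaves and $f_t=0$ at the center. The variance is at least $n^2\rho^2=n^{3/2}$. The double sum is $n(1+\rho^2+(n-1)\rho^4)\le3n$.

## 7 Conclusion

For deterministic forward–backward recursions with continuous updates on chains, $\binom K2$ is exactly the width at which row-sum bounds stop losing a factor linear in the length. At the same width, a valid diagonal bound can be guaranteed to be at most twice the brute force value.

Three questions remain. We do not know whether the factor $\sqrt{\ln n}$ in Theorem 3.3 is necessary. For bounds that are only required to be valid, we have not closed the gap between the $\Omega(K)-O(\log n)$ bits of Theorem 4.4 and the $\binom K2$ numbers of Algorithm 1. Finally, a constant-factor recursion for general trees would need a replacement for Eq. (1).

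## References

[1] R. Bhatia. *Positive Definite Matrices*. Princeton University Press, 2007.

[2] S. Boyd and J. Doyle. Comparison of peak and RMS gains for discrete-time systems. *Systems & Control Letters*, 9, 1987.

[3] T. Chen, S. Singh, and C. Guestrin. Gradient boosting for conditional random fields. Manuscript, 2014. Published, with B. Taskar, as Efficient second-order gradient boosting for conditional random fields, *AISTATS*, 2015. Numbering follows the manuscript.

[4] X. Chen, X. Yang, Y. Yin, and X. Zhang. Spectral independence beyond total influence on trees and related graphs. arXiv:2404.04668, 2024.

[5] R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica*, 63, 1989.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[7] F. Hennie. One-tape, off-line Turing machine computations. *Information and Control*, 8, 1965.

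[8] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *Journal of the ACM*, 53, 2006.

[9] Z. Li and J. Eisner. First- and second-order expectation semirings with applications to minimum-risk training on translation forests. *EMNLP*, 2009.

[10] Y. Li, R. Wang, and D. Woodruff. Tight bounds for the subspace sketch problem with applications. *SIAM Journal on Computing*, 50, 2021.

[11] J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[12] B. Moore. Principal component analysis in linear systems: Controllability, observability, and model reduction. *IEEE Transactions on Automatic Control*, 26, 1981.

[13] M. Peligrad. Central limit theorem for triangular arrays of non-homogeneous Markov chains. *Probability Theory and Related Fields*, 154, 2012. arXiv:1012.6000.

[14] D. Woodruff and T. Yasuda. High-dimensional geometric streaming in polynomial space. *FOCS*, 2022. arXiv:2204.03790.

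# Supplementary Material

## A Proof for Theorem 3.2

*Proof.* Split $V$ orthogonally as $V_1\oplus V_2$, with dimensions $\lfloor(K-1)/2\rfloor$ and $\lceil(K-1)/2\rceil$. The linear maps $X:V_1\to V_2$ form a space of dimension $q$. For $\|X\|\le1$, let $A_X\in\mathcal A$ be the orthogonal projection onto the orthogonal complement, within $V$, of the graph of $X$.

Put $\eta=\frac34\,2^{-L/q}$. The values of $b(A_X)$ divide the unit ball into at most $2^L$ classes. If every class had diameter at most $\eta$, then $2^L$ balls of radius $\eta$ would cover the unit ball. This is impossible by volume, since $2^L\eta^q<1$. So there are $X,X'$ in one class and a unit vector $w$ with $\|(X-X')w\|>\eta$.

Let $v$ be the normalization of $(w,X'w)$, a vector of norm at most $\sqrt2$. Then $A_{X'}v=0$. The map $(u_1,u_2)\mapsto u_2-Xu_1$ has norm at most $\sqrt2$ and vanishes on the graph of $X$. It sends $v$ to a vector of norm at least $\eta/\sqrt2$. Hence $\|A_Xv\|\ge\eta/2$. Lemma 3.1 with $\varepsilon=\eta/2$ completes the proof. □

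## B Proof for Lemma 3.2

*Proof.* Write $S_s=B_s-I\succeq0$. Then $S_n=0$, and $\|S_sz_s\|=\|B_{s+1}z_{s+1}\|$ for $s<n$. The triangle inequality gives $\|B_tz_t\|\le\sum_{s\ge t}\|z_s\|$, which implies the first claim.

For $z\in V$, the positive and negative parts have equal mass, so

$$\sqrt2\,\|z\|\le\|z\|_1\le\sqrt K\,\|z\|.$$

For $s\le r$, let $T_{s,r}=T_{r-1}\cdots T_s$, with $T_{r,r}=I$. This map contracts the $\ell_1$ norm. Therefore

$$Q_{s,r}:=\tfrac2K\,T_{s,r}^*T_{s,r}\preceq I.$$

We claim that

$$S_s\succeq(r-s)Q_{s,r},\qquad B_s^2\succeq(r-s+1)^2Q_{s,r}.\tag{9}$$

Both statements hold at $s=r$. For $s<r$, the second statement at $s+1$ gives

$$S_s^2=T_s^*B_{s+1}^2T_s\succeq(r-s)^2Q_{s,r}.$$

Taking square roots, $S_s\succeq(r-s)Q_{s,r}^{1/2}\succeq(r-s)Q_{s,r}$. Expanding $B_s^2=I+2S_s+S_s^2$ completes the downward induction.

Renumber the nodes so that $t=0$, and put $z_r=0$ beyond the end of the chain. By Eq. (9), for every node $s$ and every $r\ge s$,

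$$\|B_sz_s\|^2-\|S_sz_s\|^2=\langle z_s,(I+2S_s)z_s\rangle\ge\tfrac2K\big(2(r-s)+1\big)\|z_r\|^2.$$

Average this over $r\in\{2s,2s+1\}$ and sum over the nodes $s\ge0$. The left side telescopes, giving

$$\|B_0z_0\|^2\ge\frac1K\sum_{r\ge0}(r+1)\|z_r\|^2.$$

At most $n$ terms are nonzero. By Cauchy–Schwarz,

$$\sum_r\|z_r\|_1\le\sqrt K\Big(\sum_{r=0}^{n-1}\frac1{r+1}\Big)^{1/2}\Big(\sum_r(r+1)\|z_r\|^2\Big)^{1/2}\le K\sqrt{1+\ln n}\,\|B_0z_0\|.\qquad\square$$

## C Proof for the Edge Potential Bound

*Proof.* Let $H$ now be the covariance matrix of the edge indicators. Apply Theorem 4.1 to the chain $Y_t=(y_t,y_{t+1})$, $1\le t<n$.

For a function of $Y_t$, conditioning on $Y_s$ is the same as conditioning on $y_s$ when $s>t$, and on $y_{s+1}$ when $s<t$. Using the node matrices of Section 4, define

$$\tilde C_{t+1}^+=\sum_{s=t+1}^{n-1}C_{t+1,s},\qquad\tilde C_t^-=\sum_{s=2}^tC_{t,s}.$$

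Steps 1 and 2 of Algorithm 1 compute these matrices when started from $\tilde C_n^+=\tilde C_1^-=0$.

The matrix playing the role of $C_t$ for edge $t$ is the sum of three matrices. One is the diagonal block of $H$. The other two have entries

$$N_t(l,k)\,\tilde C_{t+1}^+(l,l')\,N_t(l',k')\qquad\text{and}\qquad M_t(k,l)\,\tilde C_t^-(k,k')\,M_t(k',l')$$

at position $((k,l),(k',l'))$. Bounding each of the three by its absolute row sums gives the valid choice

$$\hat\gamma_iH_{ii}=2\Big(2H_{ii}+N_t(l,k)\sum_{l'}|\tilde C_{t+1}^+(l,l')|+M_t(k,l)\sum_{k'}|\tilde C_t^-(k,k')|\Big),\qquad i=(t,k,l).$$

By Eq. (8) for the chain $Y$, this is at most $2\sum_j|H_{ij}|$. The total cost is $O(nK^3)$. □

## D Proof for Theorem 4.4

*Proof.* We splice together slowly mixing chains that the estimator cannot tell apart.

*A code.* For fixed $w'\in\{\pm1\}^{K/2}$ and uniform $w$, Hoeffding's inequality [6] gives $P(|\langle w,w'\rangle|>K/4)\le2e^{-K/16}$. Choosing vectors $u=(w,-w)$ greedily gives a set $\mathcal C\subset V\cap\{\pm1\}^K$ with

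$$|\mathcal C|\ge e^{K/16}/2,\qquad|\langle u,u'\rangle|\le K/2\quad\text{for distinct }u,u'\in\mathcal C.$$

Put $M(u)=J+\theta uu^T/K$, where $\theta=1-1/n$. This matrix is strictly positive and doubly stochastic. All chains below start from the uniform law.

*Constant chains.* Write $n=2r+1$. Let $P_u$ use $M(u)$ on every edge, and let $\Gamma_t(u)$ be the mean of the estimator's $K$ outputs at node $t$ of $P_u$. In this chain,

$$\operatorname{Cov}(u_{y_s},u_{y_t})=\theta^{|s-t|}\ge1/e.$$

Test validity with the vector that equals $u$ on a set $S$ of nodes and vanishes elsewhere. Since $H_{ii}\le1/K$, we obtain

$$|S|^2/e\le\sum_{t\in S}\Gamma_t(u).$$

Call an even node *low* if its mean output is below $r/(2e)$. Taking $S$ to be the set of low nodes shows that $P_u$ has fewer than $r/2$ of them.

*Splicing.* Choose $u^{(1)}$ uniformly from $\mathcal C$. Given $u^{(j)}$ with $j<r$, choose $u^{(j+1)}$ uniformly among those $u$ for which $P_u$ and $P_{u^{(j)}}$ have the same pair $(a_{2j+1},b_{2j+1})$. Each $u^{(j)}$ is then uniform on $\mathcal C$. There are at most $4^L$ message pairs, so

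$$P\big(u^{(j+1)}=u^{(j)}\big)\le4^L/|\mathcal C|.$$

The probability of any such repetition is at most $n4^Le^{-K/16}\le1/3$.

Form the chain that uses $M(u^{(j)})$ on edges $2j-1$ and $2j$. By induction from the left, its message $a_{2j-1}$ equals that of $P_{u^{(j)}}$. By induction from the right, so does its message $b_{2j+1}$. Its outputs at node $2j$ are therefore those of $P_{u^{(j)}}$.

The expected number of low nodes in the spliced chain is thus less than $r/2$. By Markov's inequality, there are at least $3r/4$ of them with probability less than $2/3$. Hence some outcome has no repetition and has more than $r/4$ even nodes that are not low. Fix such an outcome. Valid outputs are positive and $r\ge n/3$, so

$$\frac1{nK}\sum_i\gamma_i\ge\frac1n\cdot\frac r4\cdot\frac r{2e}\ge\frac n{72e}\ge\frac n{200}.$$

*The exact row sums.* A product of $\ell$ consecutive transitions, in either direction, has the form $J+c\,uu'^T/K$ with $u,u'\in\mathcal C$. It crosses at least $\lfloor(\ell-1)/2\rfloor$ changes of code vector. Each change contributes to $c$ a normalized inner product of magnitude at most $1/2$, so $|c|\le2^{-\lfloor(\ell-1)/2\rfloor}$. These bounds sum to 4 over $\ell\ge1$, and each row of $c\,uu'^T/K$ has $\ell_1$ norm $|c|$. By Eq. (2),

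$$\gamma_i^*\le2+\frac{8K}{K-1}\le11,$$

where the last step holds because the hypothesis forces $K\ge9$. □
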